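\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\halt}{\mathbf{0}'}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Violating additivity of on-line decision complexity by a linear term
is as hard as the halting problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The on-line decision complexities of the odd and of the even bits of a string
can add up to more than its Kolmogorov complexity, by a term linear in its
length. We show that an oracle can list infinitely many such strings if and
only if it solves the halting problem. Exactly the same oracles compute a
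sequence that exhibits Muchnik's paradox. The linear term is a threshold: for
every computable, non-decreasing and subadditive $g$ with
$\log n\leq g(n)=o(n)$, there is a low sequence whose long prefixes violate
additivity by $g(n)$, and from which no algorithm obtains, for all large
lengths, a violation that is larger by more than a fixed constant factor.
\end{abstract}

\section{Introduction}

On-line decision complexity \cite{CSVV} measures the information needed to
produce one time series while another one is being revealed. To split the mutual
information of two series into directed flows, one would like their two on-line
complexities to add up to the complexity of the pair. Bauwens \cite{B09} showed
that the sum can be too large by a linear term, and later gave explicit bounds
on the coefficient \cite{B14}. We ask what a source must be able to compute in
order to produce such data.

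It will be shown that a source of infinitely many linear violations solves the
halting problem, however small the coefficient is. Hence any linear violation
can be amplified to one fifth of the length. For sublinear violations both
statements fail. Among computable, non-decreasing and subadditive rates between
$\log n$ and $n$, each order of growth defines a problem of a different
difficulty, and all but the linear one have solutions of low Turing degree.

Earlier work concerns the size of the violation \cite{B09,B14} and its
disappearance under space bounds \cite{BM}. In \cite{Influence} the phenomenon
is attributed to the transmission of halting information. Containing such
information is much weaker than solving the halting problem: every completion
of arithmetic contains a large amount of it \cite{Levin}, and some completions
are low \cite{JS}. To our knowledge, the Turing degrees of violating sequences
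have not been studied.

Muchnik \cite{Muchnik} found a related paradox: the odd bits and the even bits
of a sequence can both be on-line random while the sequence is not random.
Barmpalias and Liu \cite{BL} bounded the effective dimensions of such sequences.
We prove that all of them solve the halting problem. Here no assumption on the
size of the effect is needed.

\section{Definitions and notation}

The notation is close to that of \cite{B09}. Standard facts on complexity,
randomness and oracles can be found in \cite{DH}. The set of binary strings of
length $n$ is $2^n$, the empty string is $\epsilon$, and $l(z)$ is the length
of $z$. A \emph{sequence} is an infinite binary sequence. The first $i$ bits of
a string $z$ or a sequence $Z$ are written $z^i$ or $Z^i$. Logarithms are
binary. In estimates we assume $n\geq2$.

Fix an optimal prefix-free interpreter $\Phi$, and let $K$ be the corresponding
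complexity. Plain complexity is denoted by $C$. Unless stated otherwise,
constants depend only on the choice of interpreters. For $j=1,2$, let
$$
 K_j(z)=\min\{l(p): \Phi(p|z^{i-1})=z_i
 \text{ for all } i\leq l(z) \text{ with } i\equiv j \bmod 2\}.
$$
For $z=x_1y_1\ldots x_ny_n$ these are, up to $O(\log n)$, the complexities
$K(x|y\uparrow)$ and $K(y|x\uparrow^+)$ of \cite{B09}. The \emph{violation} of
$z$ is
$$
 \Delta(z)=K_1(z)+K_2(z)-K(z).
$$
For $z\in2^n$ we have $K_1(z)+K_2(z)\leq n+O(\log n)$ and
$\Delta(z)\geq-O(\log n)$.

A \emph{$j$-semimeasure} is a function $P$ from strings to $[0,1]$ such that
$P(u0)+P(u1)\leq P(u)$ if $l(u)+1\equiv j \bmod 2$, and $P(u0)=P(u1)=P(u)$
otherwise. A function is \emph{enumerable} if it can be computably approximated
from below. We use the on-line coding theorem of \cite{CSVV}, see also
\cite[Theorem 4]{B14}: there is an enumerable $j$-semimeasure $M_j$ that
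dominates every other one within a constant factor, and for $z\in2^n$,
\begin{equation}\label{eq:coding}
 -\log M_j(z)=K_j(z)\pm O(\log n).
\end{equation}
Let $l_j(z)$ be the number of positions $i\leq l(z)$ with $i\equiv j\bmod2$.
Then $B_j(z)=2^{l_j(z)}M_j(z)$ is a maximal enumerable supermartingale among
those that bet only on these positions. A sequence is \emph{paradoxical} if it
is not Martin-L\"of random, although $B_1$ and $B_2$ are bounded on its
prefixes.

The halting problem is denoted by $\halt$. A sequence is \emph{low} if the
halting problem relative to it is computable from $\halt$. A low sequence does
not compute $\halt$.

Let $\Omega$ be the sum of $2^{-l(p)}$ over all $p$ for which $\Phi(p|\epsilon)$
halts, and let $\Omega[t]$ be the sum over those that halt within $t$ steps.
Running times are taken to exceed program lengths. The string $\Omega^m$ of the
first $m$ bits of $\Omega$ is also read as a binary fraction. Let
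$$
 t_m=\min\{t:\Omega[t]\geq\Omega^m\}.
$$
For every $t\geq t_m$, the first $m$ bits of $\Omega[t]$ are $\Omega^m$. Recall
that $\Omega$ is Turing equivalent to $\halt$, and that
\begin{equation}\label{eq:omega}
 K(\Omega^m)\geq m-O(1).
\end{equation}

A \emph{rate} is a computable non-decreasing function $g$ from positive integers
to positive integers, such that $g(a+b)\leq g(a)+g(b)$ for all $a,b$, and
$g(n)\geq\log n$ for almost all $n$. Examples are $\lceil\log(n+1)\rceil$,
$\lceil\sqrt n\,\rceil$, $\lceil n/\log(n+1)\rceil$ and $n$. By subadditivity
$g(n)/n$ converges. If the limit is $0$, the rate is \emph{sublinear}.

\section{Main results and proof tactic}

\begin{proposition}\label{prop:linear}
For every oracle $A$ the following are equivalent.
\begin{enumerate}[(a)]
\item $A$ computes $\halt$.
\item For some $\varepsilon>0$, $A$ enumerates an infinite set of strings $z$
that all satisfy $\Delta(z)\geq\varepsilon\, l(z)$.
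\item $A$ computes a sequence $Z$ with $\Delta(Z^n)\geq n/5$ for almost all $n$.
\item $A$ computes a paradoxical sequence.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:sublinear}
There is a constant $\gamma$ such that for every sublinear rate $g$ there is a
low sequence $Z$ with the following properties.
\begin{enumerate}[(i)]
\item $\Delta(Z^n)\geq g(n)$ for almost all $n$.
\item If $I$ is an infinite computably enumerable set, and an algorithm with
oracle $Z$ computes from each $n\in I$ a string $x_n\in2^n$, then
$\Delta(x_n)<\gamma g(n)$ for infinitely many $n\in I$.
\end{enumerate}
\end{proposition}

\noindent
The next result locates the threshold in a single string. To extract a prefix
of $\Omega$ from a violation of size $d$ takes $\log(n/d)$ bits of advice in the
worst case, and this is bounded exactly when $d$ is linear.

\begin{proposition}\label{prop:advice}
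If $z\in2^n$ and $\Delta(z)\geq0$, then $K(\Omega^{\Delta(z)}|z)=O(\log n)$.
Moreover, there is a constant $c$ such that for all integers $n,d,m$ with
$c\log n\leq m\leq d/2$ and $d\leq n/10$,
$$
 \max\{C(\Omega^m|z,d,m): z\in2^n,\ \Delta(z)\geq d\}=\log\frac nd\pm O(1).
$$
\end{proposition}

\noindent
In Proposition \ref{prop:linear} the bounded advice is removed by an unbounded
search. Such a search cannot be avoided.

\begin{proposition}\label{prop:wtt}
There is a sequence $Z$ with $\Delta(Z^n)\geq n/50$ for almost all $n$, such
that no algorithm with a computable bound on the positions it queries computes
$\halt$ from $Z$.
\end{proposition}

Additivity holds for computable distributions. So if a string with a large
violation had a short and fast program, it would lie in a small and simple set,
which is impossible. This is Lemma \ref{lem:slow}. Its counting argument with
the times $t_m$ is a standard one in algorithmic statistics \cite{VS}. To
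obtain a large running time from $z$, it remains to know $K(z)$ with a precision
of order $d$, and this leaves $O(n/d)$ possibilities. Complexity of complexity,
which creates the violation in \cite{B09}, is thus also the only obstacle to
using it. For paradoxical sequences we instead weight computable bets by the
increments of $\Omega$, in the spirit of the arguments on difference
randomness in \cite{FN}.

The constructions use the game of \cite{B14}, which gives a strategy $F$ that
extends any string by a violating block. One such block among roughly $n/d$
blocks of length $O(d)$ is enough. The other blocks can follow false strategies,
which suggest false values of $\Omega^m$, and an algorithm cannot tell which
strategy is the true one. For Proposition \ref{prop:sublinear} this must work
against algorithms that read arbitrarily far. We keep the false strategies in an
effectively closed class, as in the low basis theorem \cite{JS}. The device of
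replacing a non-computable object by a quantifier over all objects of its kind
comes from work on Ramsey's theorem \cite{SS,CJS}, and Liu \cite{Liu} used it to
defeat lists of bounded size. Here the lists grow with $n$, and their size must
be controlled within a constant factor. This is done in Lemma \ref{lem:defeat}.

\section{Proof}

We begin with the factorization of a computable distribution, as in
\cite{Muchnik,B14}. Let $S\subseteq2^n$ be non-empty. If $l(u)<n$ and $u$ has an
extension in $S$, let $q(b|u)$ be the fraction of these extensions that extend
$ub$. Otherwise let $q(b|u)=1/2$. Put
$$
 P^S_j(z)=\prod\{q(z_i|z^{i-1}): i\leq l(z),\ i\equiv j\bmod2\}.
$$
This is a $j$-semimeasure, computable from $S$. If $l(z)\geq n$ and $z^n\in S$,
then
\begin{equation}\label{eq:factor}
 P^S_1(z)P^S_2(z)=2^{n-l(z)}/|S|.
\end{equation}

\begin{lemma}\label{lem:set}
If $z\in S\subseteq2^n$, then $K_1(z)+K_2(z)\leq2K(S)+\log|S|+O(\log n)$.
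\end{lemma}

\begin{proof}
The sum of $2^{-K(S)}P_j^S$ over all $n$ and all non-empty $S\subseteq 2^n$ is
an enumerable $j$-semimeasure. By \eqref{eq:coding},
$K_j(z)\leq K(S)-\log P^S_j(z)+O(\log n)$. Add the two inequalities and use
\eqref{eq:factor}.
\end{proof}

\begin{lemma}\label{lem:slow}
There is an integer $c_1$ such that, if $\Phi(p|\epsilon)=z\in2^n$ and
$$
 l(p)+m+c_1\log n\leq K_1(z)+K_2(z),
$$
then $p$ runs for more than $t_m$ steps.
\end{lemma}

\begin{proof}
The hypothesis implies that $l(p)$ and $m$ are $O(n)$. Suppose that $p$ runs for
at most $t_m$ steps. Since $t_0=0$, its running time lies in $(t_{i-1},t_i]$ for
some $1\leq i\leq m$. Let $S$ be the set of $n$-bit outputs of the programs of
length $l(p)$ with running time in this interval. These programs have total
weight at most $\Omega-\Omega[t_{i-1}]<2^{1-i}$, so $\log|S|\leq l(p)-i+1$. The
set $S$ is computable from $\Omega^i$, $n$ and $l(p)$, so $K(S)\leq i+O(\log n)$.
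Lemma \ref{lem:set} gives
$$
 K_1(z)+K_2(z)\leq l(p)+i+O(\log n).
$$
For large $c_1$ this contradicts the hypothesis.
\end{proof}

\begin{lemma}\label{lem:list}
There are a positive integer $c_2$ and an algorithm that, given $z\in2^n$ and
positive integers $d,m$, enumerates a list of at most $c_2n/d$ strings. If
$\Delta(z)\geq d\geq c_2\log n$ and $m\leq d/2$, then the list contains
$\Omega^m$.
\end{lemma}

\begin{proof}
Fix a constant $a$ with $K(z)\leq an$. For all integers $1\leq i\leq4an/d+1$ in
parallel, search for a program for $z$ of length at most $id/4$. When the first
one is found for $i$, with running time $t$, list the first $m$ bits of
$\Omega[t]$. Discard entries in excess of $c_2n/d$.

Assume the hypotheses. Then $d=O(n)$, so for large $c_2$ nothing is discarded.
For the least $i\geq1$ with $id/4\geq K(z)$, a program $p$ is found, and
$l(p)\leq K(z)+d/4$. Hence
$$
 l(p)+m+d/4\leq K(z)+d\leq K_1(z)+K_2(z).
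$$
If $c_2\geq4c_1$, Lemma \ref{lem:slow} shows that this entry is $\Omega^m$.
\end{proof}

The next two lemmas adapt the chain rule and the proof of Theorem 2 in
\cite{B14}. Proofs are included because we need them inside an arbitrary string.
Let $a_j(u)$ be the largest integer $a$ with $M_j(u)\leq2^{-a}$. It is
computable from $\halt$. For $l(u)\leq n$ it equals $K_j(u)\pm O(\log n)$, and so
it can be described with $O(\log n)$ bits.

\begin{lemma}\label{lem:monotone}
If $u$ is a prefix of $z\in2^n$, then $\Delta(z)\geq\Delta(u)-O(\log n)$.
\end{lemma}

\begin{proof}
The product $P=M_1M_2$ satisfies $P(v0)+P(v1)\leq P(v)$ for all $v$. Thus the
values of $2^{a_1(u)+a_2(u)}P$ on the $n$-bit extensions of $u$ have sum at most
$1$. They are enumerable given $u,n,a_1(u),a_2(u)$. The ordinary coding theorem
and \eqref{eq:coding} give
$$
 K(z|u)\leq K_1(z)+K_2(z)-K_1(u)-K_2(u)+O(\log n).
$$
Now use $K(z)\leq K(u)+K(z|u)+O(1)$.
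\end{proof}

\begin{lemma}\label{lem:block}
There are a positive integer $c_3$ and a $\halt$-computable function $F$, with
$F(u,\ell)\in2^\ell$ for all strings $u$ and all $\ell\geq1$, such that every
$z\in2^n$ that extends $uF(u,\ell)$ satisfies
$$
 \Delta(z)\geq\ell/5-c_3\log n.
$$
\end{lemma}

\begin{proof}
Let $u'$ be the one of $u,u0$ that has even length. Start with $v=u'$,
$\alpha=2^{-a_1(u')}$ and $\beta=2^{-a_2(u')}$, and play
$R=\lfloor(\ell-1)/2\rfloor$ rounds. In each round a fixed algorithm searches
for a confirmation of $M_1(v0)>\alpha/2$ or of $M_2(v00)>\beta/2$, and stops at
the first one found.
\begin{itemize}
\item If it confirms the first inequality, append $10$ to $v$ and halve $\alpha$.
\item If it confirms the second, append $01$ to $v$ and halve $\beta$.
\item If it never stops, append $00$ to $v$ and halve both numbers.
\end{itemize}
Each case preserves $M_1(v)\leq\alpha$ and $M_2(v)\leq\beta$. Define
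$uF(u,\ell)$ to be the final $v$, padded with zeros.

Suppose that $k$ rounds are of the third kind. By \eqref{eq:coding},
$$
 K_1(v)+K_2(v)\geq K_1(u')+K_2(u')+R+k-O(\log n).
$$
The string $v$ is computable from $u',a_1(u'),a_2(u'),R$ and the set of these $k$
rounds. Since $\binom Rk2^{-k}\leq(3/2)^R$,
$$
 K(v)\leq K(u')+R\log(3/2)+k+O(\log n).
$$
Subtracting, and using $\Delta(u')\geq-O(\log n)$, we obtain
\begin{equation}\label{eq:gain}
 \Delta(v)\geq R\log(4/3)-O(\log n).
\end{equation}
As $\log(4/3)>2/5$, Lemma \ref{lem:monotone} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
(a)$\Rightarrow$(c). Play the rounds of Lemma \ref{lem:block} forever, starting
from $\epsilon$, and apply \eqref{eq:gain} and Lemma \ref{lem:monotone}. This is
essentially the sequence of \cite{B14}. The implication (c)$\Rightarrow$(b) is
immediate.

(b)$\Rightarrow$(a). Let $V$ be the enumerated set. We may assume that
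$\varepsilon$ is rational. Let $\kappa$ be the lower limit of $K(z)/l(z)$ over
$z\in V$, and fix a rational $q$ with $\kappa<q<\kappa+\varepsilon/2$. Infinitely
many $z\in V$ satisfy $K(z)\leq q\,l(z)$. There is also an $N$ such that every
$z\in V$ of length $n\geq N$ satisfies $K(z)\geq(q-\varepsilon/2)n$, and hence
$$
 K_1(z)+K_2(z)\geq(q+\varepsilon/2)n.
$$
Given $m$, use $A$ to search for a $z\in V$ of length $n\geq N$ with
$\varepsilon n/2\geq m+c_1\log n$, together with a program for $z$ of length at
most $qn$. The search succeeds. By Lemma \ref{lem:slow} the program runs for more
than $t_m$ steps, which yields $\Omega^m$.

(d)$\Rightarrow$(a). Let $Z$ be paradoxical. It lies in uniformly effectively
open sets $U_k$, $k\geq1$, of measure at most $2^{-4k}$. Let $S(k,t)$ be the set
of $t$-bit strings that have a prefix enumerated into $U_k$ within $t$ steps.
Then $|S(k,t)|\leq2^{t-4k}$. Omitting the terms with empty $S(k,t)$, put
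$$
 Q_j=\sum_{k\geq1}\sum_{t\geq0}2^{-k}\big(\Omega[t+1]-\Omega[t]\big)P_j^{S(k,t)}.
$$
This is an enumerable $j$-semimeasure. Since $B_j$ is bounded on $Z$, there is an
integer $H$ with $2^{l_j(Z^n)}Q_j(Z^n)\leq H$ for all $n$ and $j=1,2$.

Given $k$, use $Z$ to find a $t$ with $Z^t\in S(k,t)$. For $t\leq t'<n$ we have
$Z^{t'}\in S(k,t')$. By \eqref{eq:factor} the two numbers
$2^{l_j(Z^n)}P_j^{S(k,t')}(Z^n)$, $j=1,2$, have product at least $2^{4k}$. So
their sum is at least $2^{2k+1}$. Summing over $t'$ gives
$$
 2H\geq2^{k+1}\big(\Omega[n]-\Omega[t]\big).
$$
Letting $n$ grow, we get $\Omega-\Omega[t]\leq H2^{-k}$. Thus $Z$ computes the
irrational number $\Omega$ with any precision, and hence computes $\halt$.

(a)$\Rightarrow$(d). We check that the construction of \cite[Section 4]{BL} needs
only $\halt$. Let $B=B_1+B_2$. For $v$ of even length, enumerate $v00$ and $v10$
as \emph{successors} of $v$. Then wait for lower approximations
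$\alpha_b\leq B_1(vb)$ and $\beta_b\leq B_2(vb0)$ with $\alpha_b+\beta_b>2$ for
both $b=0,1$. If they appear, enumerate a third successor $vb1$, for a $b$ with
$\alpha_b\leq\alpha_{1-b}$.

Suppose that $B(v)\leq2$. If the wait never ends, then $B\leq2$ on one of the
first two successors. Otherwise
$$
 B(vb1)\leq2B_1(v)-\alpha_{1-b}+2B_2(v)-\beta_b\leq4-(\alpha_b+\beta_b)<2.
$$
Since $B(\epsilon)\leq2$, the oracle $\halt$ finds an infinite chain of
successors on which $B\leq2$. On the prefixes of odd length $B\leq4$. At most
$3^i$ strings of length $2i$ are reached from $\epsilon$ through successors, and
they can be enumerated. So the sequence is not Martin-L\"of random.
\end{proof}

The remaining proofs share some terminology. Suppose that an increasing
computable sequence of lengths $n_i$ is given. A string of length $n_i$ has
\emph{level} $i$. Below, $\sigma,\eta,\tau,\rho$ denote strings that have a
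level. \emph{Phase} $i$ consists of the positions $n_{i-1}+1,\ldots,n_i$. It
begins with $h_i$ consecutive \emph{blocks} of length $\ell_i$, where $h_i$ and
$\ell_i$ are computable.

A \emph{strategy} assigns, to every string that ends just before a block, a
string of the length of that block. The function $F$ of Lemma \ref{lem:block}
defines a strategy, also called $F$. We say that $\tau$ \emph{obeys} a strategy
$G$ \emph{after} $\sigma$ if $\tau$ extends $\sigma$ and, in each phase of $\tau$
beyond $\sigma$, at least one block equals the value of $G$ on the part of $\tau$
before that block. The same definition applies to sequences. A tuple of
strategies is obeyed if each of its members is obeyed. In phases with at least
$r$ blocks, any $r$ strategies can be obeyed together, by giving one block to
each.

The $r$-tuples of strategies form a product of a computable sequence of finite
sets. A class of tuples is \emph{effectively closed} if its complement is
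effectively open, that is, an enumerable union of basic open sets. By
compactness, inclusion of an effectively closed class in an effectively open one
is an enumerable property. In particular, $\halt$ decides whether an effectively
closed class is empty.

\medskip

We now prepare the proof of Proposition \ref{prop:sublinear}. Let
$$
 b=20(c_3+1),\qquad \gamma=8bc_2,
$$
and fix a sublinear rate $g$. For all $i$ with $4^i\geq2g(1)$, let $n_i$ be the
least $n$ with $g(n)\geq4^i$. Then $g(n_i)\leq g(n_i-1)+g(1)<\frac32 4^i$. Thus
$g(2n_i)<4^{i+1}$, and $n_{i+1}>2n_i$. Choose
$$
 \ell_i=b4^i,\qquad h_i=\lfloor(n_i-n_{i-1})/\ell_i\rfloor.
$$
If $n\leq n_i$, subadditivity gives $4^i\leq g(n_i)\leq2n_ig(n)/n$, and therefore
\begin{equation}\label{eq:room}
 h_i\geq\frac{n_i}{2b4^i}-1\geq\frac{n}{4b\,g(n)}-1.
\end{equation}
In particular $h_i\to\infty$.

A \emph{condition} is a pair $(\sigma,\cP)$, where $\cP$ is a non-empty
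effectively closed class of $r$-tuples of strategies for some $r\geq0$, and
every phase beyond $\sigma$ has at least $r+1$ blocks. Let $[\sigma,\cP]$ be the
set of sequences that obey some $D\in\cP$ after $\sigma$. This set is non-empty,
and it is closed by compactness.

Let $\tau\neq\sigma$ obey $F$ after $\sigma$, let $s\geq0$, and let $X$ be a
decidable set of strings that is closed under extension. Define $\cP(\tau,s,X)$
to be the class of $(r+s)$-tuples $(D,E)$ such that
\begin{itemize}
\item $D\in\cP$, and $\tau$ obeys $D$ after $\sigma$;
\item no $\rho\in X$ obeys $(D,E)$ after $\tau$.
\end{itemize}
This class is effectively closed. If $(\tau,\cP(\tau,s,X))$ is a condition, we
call it a \emph{refinement} of $(\sigma,\cP)$ that \emph{avoids} $X$. In that
case the sequences in $[\tau,\cP(\tau,s,X)]$ belong to $[\sigma,\cP]$ and have no
prefix in $X$. Given $\sigma,\tau,s$ and programs for $\cP$ and $X$, the oracle
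$\halt$ decides whether they define a refinement.

\begin{lemma}\label{lem:jump}
Let $X$ be decidable and closed under extension. Every condition has a
refinement that avoids $X$, or a refinement $(\rho,\cP(\rho,0,\emptyset))$ with
$\rho\in X$.
\end{lemma}

\begin{proof}
Take $D\in\cP$. Take $\tau\neq\sigma$ that obeys $(D,F)$ after $\sigma$, and is
so long that all later phases have at least $r+2$ blocks. If no $\rho\in X$ obeys
$(D,F)$ after $\tau$, then $(D,F)\in\cP(\tau,1,X)$. If some $\rho\in X$ does,
then $D\in\cP(\rho,0,\emptyset)$.
\end{proof}

Fix an oracle machine $\Psi$ and a length $n$, and put
$$
 d=\gamma g(n),\qquad m=d/2,\qquad
 s=\lfloor c_2n/d\rfloor=\Big\lfloor\frac{n}{8b\,g(n)}\Big\rfloor.
$$
Consider the process that runs $\Psi$ on input $n$ and, if the result is some
$x\in2^n$, runs the algorithm of Lemma \ref{lem:list} on $x,d,m$. Let $T(u)$ be
the list produced with oracle $u$ within $l(u)$ steps, where a query outside $u$
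stops the process. The list $T(u)$ is computable, has at most $s$ elements, and
can only grow when $u$ is extended. Let
$$
 X_{\Psi,n}=\{u:\Omega^m\in T(u)\}.
$$
This set is decidable and closed under extension, and $\halt$ finds a program for
it.

\begin{lemma}\label{lem:defeat}
For every condition $(\sigma,\cP)$, every $\Psi$, and all sufficiently large $n$,
some refinement of $(\sigma,\cP)$ avoids $X_{\Psi,n}$.
\end{lemma}

\begin{proof}
Let $\sigma$ have level $j$, and let $\cP$ consist of $r$-tuples. Define $i$ by
$n_i\leq n<n_{i+1}$. For large $n$ we have $i>j$ and $s\geq r+2$. By
\eqref{eq:room}, every phase after phase $i$ then has at least $r+s+1$ blocks.

Suppose that no refinement avoids $X_{\Psi,n}$. Then $\cP(\tau,s,X_{\Psi,n})$ is
empty for each $\tau$ of level at least $i$ that obeys $F$ after $\sigma$. In
other words:
\begin{itemize}
\item[($*$)] If $D\in\cP$, and $\tau$ has level at least $i$ and obeys $(D,F)$
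after $\sigma$, then for every $s$-tuple $E$ some $\rho$ obeys $(D,E)$ after
$\tau$ and has $\Omega^m\in T(\rho)$.
\end{itemize}
We will enumerate a small set that contains $\Omega^m$, without using $F$.

\emph{The lists.} Let $L=\ell_{j+1}+\ldots+\ell_i$, so that
$L\leq2b4^i\leq2b\,g(n)$. Take any $r$-tuple $D$ and any $a\in2^L$. Extend
$\sigma$ to a string $\eta$ of level $i$ as follows. In each phase the first
block is the next piece of $a$, the following $r$ blocks are chosen by the
members of $D$, and the remaining bits are zero.

For $i\leq k<k'$, say that a strategy $G$ \emph{secures} a string $w$ from $k$ to
$k'$ if the following holds: for every $\tau$ of level $k$ that obeys $(D,G)$
after $\eta$, and every $s$-tuple $E$, some $\rho$ of level $k'$ obeys $(D,E)$
after $\tau$ and has $w\in T(\rho)$. This involves the values of the strategies
only on strings shorter than $n_{k'}$. So with oracle $D$ one can decide whether
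such a $G$ exists.

Enumerate a list $W(D,a)$ with oracle $D$. Put $k_0=i$. At step $t=1,2,\ldots$,
search for a string $w_t$ not yet listed and a level $k_t>k_{t-1}$, such that some
strategy $G_t$ secures $w_t$ from $k_{t-1}$ to $k_t$. If they are found, list
$w_t$ and go to the next step.

\emph{Each list has at most $s$ elements.} Suppose that $s+1$ steps are
completed. Let $E=(G_2,\ldots,G_{s+1})$ and $\tau_0=\eta$. We construct strings
$\tau_t$ of level $k_t$ that obey $(D,E)$ after $\eta$. The string $\tau_{t-1}$
obeys $(D,G_t)$ after $\eta$: for $t=1$ there is no phase to check, and for $t>1$
the strategy $G_t$ is a member of $E$. Since $G_t$ secures $w_t$, some $\tau_t$ of
level $k_t$ obeys $(D,E)$ after $\tau_{t-1}$ and has $w_t\in T(\tau_t)$. In the
end $T(\tau_{s+1})$ contains $s+1$ different strings, which is impossible.

\emph{For each $D\in\cP$, some list contains $\Omega^m$.} Choose the pieces of $a$
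one after another, so that the first block of each new phase of $\eta$ is the one
given by $F$. Then $\eta$ obeys $(D,F)$ after $\sigma$. Fix $k\geq i$. Statement
($*$) applies to each of the finitely many $\tau$ of level $k$ that obey $(D,F)$
after $\eta$. A string $\rho$ that works for $E$ also works in a neighbourhood of
$E$. By compactness, the strings $\rho$ can therefore be chosen below some level
$k'>k$. There are enough blocks to extend each of them to level $k'$ while obeying
$(D,E)$. Thus $F$ secures $\Omega^m$ from $k$ to $k'$.

It follows that every search succeeds as long as $\Omega^m$ is not listed. The
list is finite, so $\Omega^m\in W(D,a)$.

\emph{Removing the oracle.} Let
$$
 W=\bigcap_{D\in\cP}\ \bigcup_{a\in2^L}W(D,a).
$$
Then $\Omega^m\in W$, and $|W|\leq s2^L$ because $\cP$ is non-empty. For each $w$,
the tuples $D$ with $w\in\bigcup_aW(D,a)$ form an effectively open class. Hence
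$W$ can be enumerated without an oracle, given $n$. Describe $\Omega^m$ by $n$ and
by its position in this enumeration. Since $s\leq n$, for large $n$ this gives
$$
 K(\Omega^m)\leq L+\log s+2\log n+O(1)\leq(2b+3)g(n)+O(1).
$$
The constant depends on $g$, $\Psi$ and the condition, but not on $n$. Since
$m\geq4b\,g(n)$, this contradicts \eqref{eq:omega} for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sublinear}]
Start with a string $\sigma_0$ beyond which every phase has a block, and with the
class that contains only the empty tuple. Using $\halt$, build a chain of
refinements that handles each of the following tasks in turn.
\begin{itemize}
\item For an oracle machine and an input, let $X$ be the set of strings $u$ such
that the computation halts with oracle $u$ within $l(u)$ steps. Search for a
refinement as in Lemma \ref{lem:jump}.
\item For an oracle machine $\Psi$ and a computably enumerable set $I$, search for
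an $n\in I$ and a refinement that avoids $X_{\Psi,n}$. In parallel, search for an
upper bound of $I$. If a bound is found first, keep the current condition. By
Lemma \ref{lem:defeat} one of the searches succeeds.
\end{itemize}
The strings of the conditions converge to a sequence $Z$. The sets
$[\sigma,\cP]$ are nested, non-empty and closed, so $Z$ lies in all of them. Each
task of the first kind decides whether a given computation halts with oracle $Z$.
Hence $Z$ is low.

The sequence $Z$ obeys $F$ after $\sigma_0$. If $n_i\leq n<n_{i+1}$, then
$4^i>g(n)/4$. For large $n$, Lemma \ref{lem:block} applied in phase $i$ gives
$$
 \Delta(Z^n)\geq b4^i/5-c_3\log n\geq(b/20-c_3)g(n)=g(n).
$$
This proves (i).

For (ii), let $\Psi$ compute $x_n$ with oracle $Z$. Take any $N\geq2$ beyond which
$g(n)\geq\log n$. The task for $\Psi$ and $\{n\in I:n>N\}$ provides an $n>N$ in $I$
such that no prefix of $Z$ lies in $X_{\Psi,n}$. So the list of Lemma
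\ref{lem:list} for $x_n,d,m$ does not contain $\Omega^m$. Since $d\geq c_2\log n$
and $m=d/2$, we conclude that $\Delta(x_n)<d=\gamma g(n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:advice}]
Given $z$ and $K(z)$, one can find a shortest program for $z$. By Lemma
\ref{lem:slow}, its running time yields all but the last $O(\log n)$ bits of
$\Omega^{\Delta(z)}$. These bits, $K(z)$ and $\Delta(z)$ together have a
description of length $O(\log n)$. This proves the first claim.

For the upper bound on the maximum, describe $\Omega^m$ by its position in the
list of Lemma \ref{lem:list}.

For the lower bound, view $n$-bit strings as a single phase with
$h=\lfloor n/(10d)\rfloor\geq1$ blocks of length $10d$. For large $c$, every $z$
that obeys $F$ has $\Delta(z)\geq2d-c_3\log n\geq d$. Let
$$
 T(z)=\{w:C(w|z,d,m)<\lfloor\log h\rfloor\}.
$$
This set has fewer than $h$ elements. Let $W$ be the set of all $w$ for which
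there is a strategy $G$ such that $w\in T(z)$ whenever $z$ obeys $G$. There are
finitely many strategies, so $W$ can be enumerated given $n,d,m$. Any $h$
strategies are obeyed by a common $z$, so $|W|<h$. Thus every element of $W$ has
complexity $O(\log n)$. For large $c$, \eqref{eq:omega} shows that
$\Omega^m\notin W$. Hence some $z$ obeys $F$ and satisfies
$$
 C(\Omega^m|z,d,m)\geq\lfloor\log h\rfloor\geq\log(n/d)-O(1). \qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wtt}]
Let $n_i=2^{i+1}$, and let phase $i\geq1$ consist of two blocks of length
$2^{i-1}$. If $Z$ obeys $F$ after $00$, Lemma \ref{lem:block} gives
$\Delta(Z^n)\geq n/40-c_3\log n$ for $n\geq4$. We build such a $Z$ by finite
extensions, each of which defeats one machine with a computable bound on its
queries.

Let $\sigma$ be the current string. For each input $e$, compute a level $k(e)$
above that of $\sigma$ whose length exceeds the bound for $e$. Call an answer
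\emph{unavoidable} for $e$ if every strategy is obeyed after $\sigma$ by some
$\tau$ of level $k(e)$ on which the machine gives this answer to $e$. Only finitely
many values of a strategy matter, so the unavoidable answers can be enumerated.

If a wrong answer is unavoidable for some $e$, extend $\sigma$ to a $\tau$ that
obeys $F$ and gives this answer. Otherwise, since $\halt$ is undecidable, there is
an $e$ whose correct answer is not unavoidable. Let the strategy $G$ witness this,
and extend $\sigma$ to a $\tau$ of level $k(e)$ that obeys both $F$ and $G$. In
either case the machine fails on $e$ with every oracle that extends $\tau$.
\end{proof}

Say that a sequence $Y$ \emph{violates additivity at rate} $g$ if, for some
$\varepsilon>0$, $\Delta(Y^n)\geq\varepsilon g(n)$ for almost all $n$.

\begin{corollary}
Let $f$ and $g$ be rates. Every sequence that violates additivity at rate $g$
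computes one that violates it at rate $f$ if and only if $f=O(g)$. Every sequence
that violates additivity at rate $g$ computes $\halt$ if and only if
$g(n)=\Theta(n)$.
\end{corollary}

\begin{proof}
A rate is either sublinear or $\Theta(n)$, so the second claim follows from
Propositions \ref{prop:linear} and \ref{prop:sublinear}.

If $f=O(g)$, the sequence itself violates additivity at rate $f$. Otherwise $g$ is
sublinear, because $f(n)\leq f(1)n$, and there is an infinite computable set $I$
along which $f(n)/g(n)\to\infty$. Take $Z$ as in Proposition \ref{prop:sublinear}.
It violates additivity at rate $g$. Every sequence $Y$ computable from $Z$
satisfies $\Delta(Y^n)<\gamma g(n)$ for infinitely many $n\in I$, and so does not
violate additivity at rate $f$.
\end{proof}

\end{document}
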